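# Hidden convexity and global parameter search for linear control variates combined with Gaussian importance sampling

Claude

*Autonomous unpublished manuscript*

**Abstract**

Joint minimization of variance over linear control variates and a Gaussian mean shift is studied in arbitrary dimension $d$, for non-affine integrands with a finite moment of order above four. The problem is not convex. However, when an intercept is added and the control coefficients are optimized out, the logarithm of the residual second moment is proved to be strongly convex in the shift, with a universal modulus. Without the intercept, it is convex up to a quadratic form of universally bounded trace. For integrands with $L^8$ norm at most one and minimal variance at least $1/\Lambda$, this yields a randomized search that comes within a factor $1+\epsilon$ of the globally minimal variance at cost $e^{K/\epsilon^2}(d\Lambda)^K$, where $K$ is a large universal constant. Reaching the factor $1+d^{-15}$ is proved to be NP-hard.

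Keywords: Approximation scheme, associated Hermite polynomials, control variates, hidden convexity, importance sampling, stochastic approximation.
2020 Mathematics Subject Classification: 65C05, 90C26, 62L20, 68Q17.

## 1 Introduction

This paper addresses the global optimality of the combination of control variates (CV) and Gaussian importance sampling (IS) introduced by Kawai [11]. We proceed in three steps: (i) we show that the problem is convex up to a defect whose size depends neither on the dimension nor on the integrand, (ii) we use this to approximate the global optimum in polynomial time and show that very high accuracy is NP-hard, and (iii) we give conditions under which stochastic approximation can be run inside the simulation.

For IS alone, the variance is convex in the drift (Arouna [1]), and the logarithm of the second moment is strongly convex (Jourdain and Lelong [10]). For CV and IS together, joint convexity is known when the sampling densities form a convex set. See He and Owen [7] for mixture weights and Henderson and Pasupathy [8] for unrestricted densities. Gaussian shifts do not form such a set, and the parametric example in [8] is optimized by enumeration. Sufficient conditions for attaining the minimal variance are studied in Kawai [12].

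The existence of a global optimum is left open in [11], where it is argued instead that optimizing out either parameter leaves a strictly convex function. That argument drops a mixed derivative, and its conclusion fails for a call payoff (Section 6). The omitted term is our main object. It has the wrong sign, yet it is always dominated once the controls contain the constants (Theorem 3.2). Without the constants, it can prevail only in a ball of universal radius, and only by an amount of bounded trace (Theorem 3.5).

An exhaustive search over the drift takes time exponential in the dimension. Under an eighth moment bound and a lower bound $1/\Lambda$ on the minimal variance, Theorem 4.1 attains any fixed relative accuracy at a cost polynomial in $d$ and $\Lambda$. We know of no earlier guarantee of this kind. Enumerating a few nonconvex directions is an idea from quadratic programming (Vavasis [17]). Finding relevant directions from derivatives of a smoothed function is used in learning theory (Diakonikolas *et al.* [5]). The hardness result, Theorem 4.3, builds on the cubic form of Nesterov [15].

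Section 2 fixes notation and collects facts on Hermite expansions. Section 3 proves the convexity results, and Section 4 treats the parameter search. Section 5 concerns adaptive simulation, Section 6 gives examples, and Section 7 concludes.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_{HS}$ for the Hilbert–Schmidt norm, $\|\cdot\|_p$ for $L^p$ norms, and $\preceq$ for the semidefinite order. The letter $K$ denotes universal constants, which may change from line to line. For $\lambda\in\mathbb R^d$ we abbreviate $t:=\|\lambda\|^2$.

Let $X$ be standard normal in $\mathbb R^d$ under $\mathbb P$, let $F=F(X)$, and let $C:=\mathbb E[F]$. The integrand may also depend on randomness that is independent of $X$ and whose law is never changed. This covers the Brownian functionals of [11], with $X$ the normalized terminal value and the bridge as the extra randomness. *Throughout, $F\in L^p(\mathbb P)$ for some $p>4$, and $F$ is not almost surely an affine function of $X$.* The moment condition justifies all differentiations under the expectation below.

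### 2.1 The combined estimator

Let $w_\lambda:=e^{-\langle\lambda,X\rangle+t/2}$. Under the measure $\mathbb Q_\lambda$ for which $X\sim\mathcal N(\lambda,I)$, the estimator $w_\lambda(F-\langle\theta,X\rangle)$ has mean $C$ and variance

$$V(\theta,\lambda):=\mathbb E\left[w_\lambda(F-\langle\theta,X\rangle)^2\right]-C^2 .$$

We set $V^*:=\inf V$. For a finite-dimensional space $\mathcal H$ of polynomials in $X$ with $F\notin\mathcal H$, define

$$m_{\mathcal H}(\lambda):=\min_{g\in\mathcal H}\mathbb E\left[w_\lambda(F-g)^2\right],\qquad f_{\mathcal H}:=\log m_{\mathcal H}.$$

Let $\mathcal L$ be the space of linear functions, and write $m:=m_{\mathcal L}$ and $f:=f_{\mathcal L}$. For a subspace $E\subseteq\mathbb R^d$, let $\mathcal A_E:=\{c+\langle\theta,X\rangle:c\in\mathbb R,\ \theta\in E\}$, and let $\mathcal A:=\mathcal A_{\mathbb R^d}$. Completing the square gives

$$V(\theta,\lambda)+C^2=m(\lambda)+e^t\left\langle\theta-h(\lambda),(I+\lambda\lambda^\top)(\theta-h(\lambda))\right\rangle,\tag{2.1}$$

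where

$$h(\lambda)=e^{-t}(I+\lambda\lambda^\top)^{-1}\mathbb E[w_\lambda FX],\qquad m(\lambda)=\mathbb E[w_\lambda F^2]-\langle h(\lambda),\mathbb E[w_\lambda FX]\rangle.\tag{2.2}$$

Let $\mathbb P_\lambda$, with expectation $\mathbb E_\lambda$, have density $e^{-t}w_\lambda$ with respect to $\mathbb P$. Under it, $Z:=X+\lambda$ is standard normal. Given a unit vector $u$ and $a\in\mathbb R$, put

$$\xi:=\langle u,Z\rangle,\qquad [\phi]_a^2:=\mathbb E_\lambda\left[(1+(\xi-a)^2)\phi^2\right].$$

Let $\Pi_{\mathcal H}$ be the orthogonal projection of $L^2(\mathbb P_\lambda)$ onto $\mathcal H$. Norms of residuals and projections refer to $\mathbb P_\lambda$.

**Lemma 2.1.** *Let $R:=F-\Pi_{\mathcal H}F$, $r:=R/\|R\|_2$ and $a:=\mathbb E_\lambda[r^2\xi]$. Then*

$$\partial_u^2f_{\mathcal H}(\lambda)=[r]_a^2-2\|\Pi_{\mathcal H}(\xi r)\|_2^2 .\tag{2.3}$$

*Proof.* With $b:=2\langle u,\lambda\rangle$, we have $\partial_uw_\lambda=(b-\xi)w_\lambda$ and $\partial_u^2w_\lambda=(1+(b-\xi)^2)w_\lambda$. Take a basis $(\phi_i)$ of $\mathcal H$ that is orthonormal at the given $\lambda$. The Hessian of $\mathbb E[w_\lambda(F-g)^2]$ in the coefficients of $g$ is $2e^tI$. At the minimizer, the mixed derivatives are $2e^t\mathbb E_\lambda[\phi_i\xi R]$. Since $m_{\mathcal H}=e^t\|R\|_2^2$, the Schur complement formula gives

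$$\frac{\partial_u^2m_{\mathcal H}}{m_{\mathcal H}}=1+\mathbb E_\lambda[r^2(b-\xi)^2]-2\|\Pi_{\mathcal H}(\xi r)\|_2^2 .$$

Subtract $(\partial_um_{\mathcal H}/m_{\mathcal H})^2=(b-a)^2$. □

### 2.2 Associated Hermite measures

For $n\ge0$, let $\nu_n$ be the probability measure whose orthonormal polynomials satisfy $P_{-1}=0$, $P_0=1$ and

$$yP_j=\sqrt{n+j+1}\,P_{j+1}+\sqrt{n+j}\,P_{j-1}.$$

For $n=0$ this is the standard normal law, and we write $H_j$ for its polynomials. We use two results of Askey and Wimp [2], restated in [3, (3.1)–(3.2)]. First, the Cauchy transforms satisfy $G_n(z)=1/(z-(n+1)G_{n+1}(z))$. Second, for $n\ge1$, $\nu_n$ has density $1/(\sqrt{2\pi}\,n!\,W_n(y))$, where

$$W_n(y)=\frac{e^{y^2/2}}{((n-1)!)^2}\left|\int_0^\infty s^{n-1}e^{-iys-s^2/2}ds\right|^2 .$$

Define

$$p_n(a):=\int\frac{\nu_n(dy)}{1+(y-a)^2},\qquad q_n(a):=\int\frac{(y-a)\,\nu_n(dy)}{1+(y-a)^2}.$$

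**Lemma 2.2.** *For every $a\in\mathbb R$, we have $p_1<0.526$, $2p_2<0.905$ and $|2q_2-q_1|<0.72$.*

*Proof.* Write the squared modulus as a double integral in $(s,s')$, and change variables to $x=s-s'$ and $\eta=ss'$. The Jacobian factor is

$$(x^2+4\eta)^{-1/2}=(2\pi)^{-1/2}\int_0^\infty b^{-1/2}e^{-b(x^2+4\eta)/2}db.$$

Integrating over $x$ and $\eta$ yields

$$W_n(y)=\frac1{(n-1)!}\int_0^\infty\frac{e^{by^2/(2+2b)}}{\sqrt{b(1+b)}\,(1+2b)^n}\,db .$$

Thus the density $g_n$ of $\nu_n$ is even and decreasing on $[0,\infty)$. A convolution of two such functions is largest at the origin, so $p_n(a)\le p_n(0)$.

The recursion at $z=i$ reads $p_n(0)=1/(1+(n+1)p_{n+1}(0))$. The starting value $p_0(0)=e^{1/2}\int_1^\infty e^{-s^2/2}ds$ lies in $(0.6556,0.6557)$. Hence $p_1(0)\in(0.5250,0.5254)$ and $2p_2(0)=1/p_1(0)-1<0.905$.

By symmetry we may take $a\ge0$. Then

$$q_n(a)=\int_0^\infty\frac s{1+s^2}\left(g_n(a+s)-g_n(a-s)\right)ds\le0 .$$

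Clearly $|q_1|\le1/2$. Since $g_2\le g_2(0)=1/(2\sqrt{2\pi})<1/5$,

$$|q_2|\le0.3+\frac15\int_{1/3}^3\left(\frac s{1+s^2}-0.3\right)ds=0.3+\frac{\log3-0.8}5<0.36 .$$

The last claim follows because $q_1$ and $q_2$ have the same sign. □

**Lemma 2.3.** *Let $\phi=\sum_j\phi_jH_j(\xi)$ with $[\phi]_a<\infty$, and let $\phi'_j$ be the Hermite coefficients of $(\xi-a)\phi$. For $n\ge1$,*

$$\sum_{j\ge n}\left(\phi_j^2+\phi_j'^2\right)\ge\frac{(\phi_n+\sqrt n\,q_n\phi_{n-1})^2}{p_n}+np_n\phi_{n-1}^2 .$$

*Proof.* By density, it suffices to treat polynomials. Let $\chi:=\sum_{j\ge n}\phi_jP_{j-n}$, with the polynomials of $\nu_n$, and put $b:=\sqrt n\,\phi_{n-1}$ and $s:=y-a$. Comparison of the two recurrences shows that the left side equals

$$\int\left(\chi^2+(s\chi+b)^2\right)d\nu_n=\int(1+s^2)\left(\chi+\frac{bs}{1+s^2}\right)^2d\nu_n+b^2p_n .$$

By the Cauchy–Schwarz inequality, the last integral is at least $(\phi_n+bq_n)^2/p_n$. □

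## 3 Convexity of the combination

### 3.1 Control variates with an intercept

The following inequality controls the negative term in (2.3).

**Proposition 3.1.** *If $r\perp\mathcal A_E$ in $L^2(\mathbb P_\lambda)$, then for every unit vector $u$ and every $a\in\mathbb R$,*

$$2\|\Pi_{\mathcal A_E}(\xi r)\|_2^2\le0.99\,[r]_a^2,$$

*provided the right side is finite.*

*Proof.* Write $r_0:=\mathbb E_\lambda[r\mid\xi]=\sum_jx_jH_j(\xi)$, so that $x_0=0$. The term $j=0$ of $[r_0]_a^2$, together with Lemma 2.3 for $n=1$, gives

$$[r]_a^2\ge(1+1/p_1)x_1^2\ge2.9\,x_1^2 .\tag{3.1}$$

This settles the case $E=\{0\}$. Otherwise,

$$\|\Pi_{\mathcal A_E}(\xi r)\|_2^2=x_1^2+\Delta^2,\qquad\Delta:=\mathbb E_\lambda[r\xi\ell],$$

where $\ell=\langle e,Z\rangle$ for some unit vector $e\in E$. Write $\ell=\kappa_1\xi+\kappa_2\zeta$, with $\kappa_1^2+\kappa_2^2=1$ and $\zeta$ standard normal and independent of $\xi$. If $\kappa_2=0$, take any such $\zeta$ on an enlarged space.

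Let $r_1:=\mathbb E_\lambda[r\zeta\mid\xi]=\sum_jy_jH_j(\xi)$. Then

$$\kappa_1x_1+\kappa_2y_0=\mathbb E_\lambda[r\ell]=0,\qquad\Delta=\kappa_1\sqrt2\,x_2+\kappa_2y_1 .\tag{3.2}$$

Bessel's inequality, applied conditionally on $\xi$, gives $[r]_a^2\ge[r_0]_a^2+[r_1]_a^2$. For $r_0$, we write out the terms $j=0,1$ and apply Lemma 2.3 with $n=2$. For $r_1$, we write out the term $j=0$ and apply it with $n=1$. This yields

$$\begin{aligned}[r]_a^2\ge2x_1^2&+\left\{(\sqrt2x_2-ax_1)^2+(y_1-ay_0)^2\right\}\\&+\left\{\frac{(\sqrt2x_2+2q_2x_1)^2}{2p_2}+\frac{(y_1+q_1y_0)^2}{p_1}+(1+p_1)y_0^2\right\}.\end{aligned}$$

By (3.2), $\Delta$ has the two representations

$$\begin{aligned}\Delta&=\kappa_1(\sqrt2x_2-ax_1)+\kappa_2(y_1-ay_0)\\&=\kappa_1(\sqrt2x_2+2q_2x_1)+\kappa_2(y_1+q_1y_0)+\kappa_2(2q_2-q_1)y_0 .\end{aligned}$$

By the Cauchy–Schwarz inequality, the first brace is at least $\Delta^2$ and the second is at least $\Delta^2/\beta$, where

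$$\beta=2p_2\kappa_1^2+\left(p_1+\frac{(2q_2-q_1)^2}{1+p_1}\right)\kappa_2^2\le0.905\kappa_1^2+0.87\kappa_2^2 .$$

Here we used Lemma 2.2 and the fact that $p+0.72^2/(1+p)$ increases in $p\ge0$. Hence

$$[r]_a^2\ge2x_1^2+2.1\,\Delta^2.\tag{3.3}$$

Adding $0.03$ times (3.1) to $0.97$ times (3.3) gives $[r]_a^2\ge2.027(x_1^2+\Delta^2)$. □

**Theorem 3.2.** *For every $d$ and every subspace $E$, we have $\mathrm{Hess}\,f_{\mathcal A_E}\succeq I/100$ on $\mathbb R^d$. If $E=\mathbb R^d$, then $100$ may be replaced by $21$.*

*Proof.* Combine Lemma 2.1 and Proposition 3.1, noting that $[r]_a\ge1$. If $E=\mathbb R^d$, then $x_1=0$, and (3.3) gives the better constant. □

For $g\in\mathcal A_E$, the corresponding unbiased estimator is $g(0)+w_\lambda(F-g)$. It uses the likelihood ratio as one more control, as in Hesterberg [9]. The criterion in Theorem 3.2 is its second moment about $g(0)$, which exceeds its variance by $(C-g(0))^2$. We now return to the variance $V$ itself.

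### 3.2 Control variates without an intercept

Define

$$D(\lambda):=\|F-\Pi_{\mathcal A}F\|_2>0,\qquad S(\lambda):=\mathbb E_\lambda\left[F\,(ZZ^\top-I)\right].$$

Bessel's inequality gives $\|S\|_{HS}^2\le2D^2$.

**Lemma 3.3.** *For every $\lambda$ and every unit vector $u$,*

$$\partial_u^2f\ge-\frac{\|Su\|^2}{D^2}\ge-2,\qquad\partial_u^2f\ge-\frac{4e^{t/2}\|Su\|}{\sqrt m}.$$

*Proof.* Take $R$, $r$ and $a$ as in Lemma 2.1 with $\mathcal H=\mathcal L$, and let $N:=\|\Pi_{\mathcal L}(\xi r)\|_2^2$. Since $\Pi_{\mathcal L}r=0$, we have $N\le\|(\xi-a)r\|_2^2$. Therefore $\partial_u^2f\ge1-N$.

Let $\rho:=\mathbb E_\lambda[r]$. Then $\mathbb E_\lambda[rZ]=\rho\lambda$, so that $r=\rho(1+\langle\lambda,Z\rangle)+r_\perp$ with $r_\perp\perp\mathcal A$. The two parts have norms $\tau=|\rho|\sqrt{1+t}$ and $\sigma=D/\|R\|_2$, and $\tau^2+\sigma^2=1$. For the first part,

$$\|\Pi_{\mathcal L}(\xi(r-r_\perp))\|_2^2=\rho^2\left\langle u,(I-\lambda\lambda^\top)^2(I+\lambda\lambda^\top)^{-1}u\right\rangle\le\tau^2 .$$

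For the second,

$$\|\Pi_{\mathcal L}(\xi r_\perp)\|_2\le\|\Pi_{\mathcal A}(\xi r_\perp)\|_2=\|Su\|/\|R\|_2=:y\le\sqrt2 .$$

Thus $N\le(\tau+y)^2$. This is at most $1+y^2/\sigma^2$ by the Cauchy–Schwarz inequality, and it is also at most $1+4y$. Finally, $\|R\|_2^2=e^{-t}m$. □

The directions of negative curvature vary with $\lambda$, but a single matrix captures them. With $\bar F(x):=\mathbb E[F\mid X=x]$, set

$$\mathcal S(y):=2\,\mathbb E\left[\bar F\left(\frac{y+X}{\sqrt2}\right)(XX^\top-I)\right],\qquad A:=\mathbb E\left[\mathcal S(X)^2\right].\tag{3.4}$$

**Lemma 3.4.** *For every $\lambda$, we have $S(\lambda)^2\preceq e^{2t}A$ and $\operatorname{tr}A\le23\,e^{3t}D(\lambda)^2$.*

*Proof.* Let $U(x):=\mathbb E[\bar F(x+X/\sqrt2)]$. Then $\mathcal S(y)=(\mathrm{Hess}\,U)(y/\sqrt2)$. Moreover, $S(\lambda)$ is the Hessian at $-\lambda$ of $x\mapsto\mathbb E[\bar F(x+X)]=\mathbb E[U(x+X/\sqrt2)]$. Hence

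$$S(\lambda)=\mathbb E[\mathcal S(X-\sqrt2\lambda)]=\mathbb E\left[\mathcal S(X)e^{-\sqrt2\langle\lambda,X\rangle-t}\right].$$

The Cauchy–Schwarz inequality gives the first claim.

Let $F_j$ be the component of $\bar F$ of Hermite degree $j$. All norms in the rest of this proof refer to $\mathbb P$. Since $U(y/\sqrt2)=\sum_j2^{-j/2}F_j(y)$, for every affine $g$ we have

$$\operatorname{tr}A=4\sum_{j\ge2}j(j-1)2^{-j}\|F_j\|_2^2\le23\sum_{j\ge2}(2/3)^j\|F_j\|_2^2\le23\,\|F-g\|_{5/3}^2 .$$

The last step uses Jensen's inequality and Nelson's inequality [14], which states that $\sum_jb^j\|\phi_j\|_2^2\le\|\phi\|_{1+b}^2$ for $b\in(0,1]$.

The density $e^{-t}w_\lambda$ has moment $e^{15t}$ of order $-5$. Hölder's inequality therefore gives $\|F-g\|_{5/3}^2\le e^{3t}\mathbb E_\lambda[(F-g)^2]$. Minimize over $g$. □

**Theorem 3.5.** *The variance $V$ attains its minimum. With $L_0:=4000$ and $L_1:=2001L_0$, the following hold.*

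*(i) $\mathrm{Hess}\,f(\lambda)\succeq I/200$ whenever $\|\lambda\|\ge L_0$.*

*(ii) For a universal constant $K_0$, the function $f(\lambda)+K_0\langle\lambda,A\lambda\rangle/\operatorname{tr}A$ is convex on $\mathbb R^d$. If $A=0$, then $f$ is convex.*

*(iii) If a minimizer $\lambda^*$ of $f$ satisfies $\|\lambda^*\|\ge L_1$, then*

$$\langle\nabla f(\lambda),\lambda-\lambda^*\rangle>f(\lambda)-f(\lambda^*)\quad\text{for all }\lambda\ne\lambda^*,$$

*and $V$ has exactly one stationary point.*

*Proof.* By Theorem 3.2, $f\ge f_{\mathcal A}\to\infty$ as $\|\lambda\|\to\infty$. With (2.1), this gives a minimizer.

(i) Keep the notation of the proof of Lemma 3.3. Put $e:=\lambda/\|\lambda\|$, $E:=e^\perp$ and $Z_e:=\langle e,Z\rangle$. Then $r-\rho\perp\mathcal A_E$ and $\|\lambda\|\rho=\mathbb E_\lambda[rZ_e]$. Since $2+a^2\le2(1+\xi^2)(1+(\xi-a)^2)$,

$$[\rho]_a^2=\rho^2(2+a^2)\le\frac{[r]_a^2}{t}\,\mathbb E_\lambda\left[\frac{(2+a^2)Z_e^2}{1+(\xi-a)^2}\right]\le\frac{8[r]_a^2}t .$$

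Let $g=\langle\theta,Z-\lambda\rangle\in\mathcal L$ have unit norm, so that $\|\theta\|^2+\langle\theta,\lambda\rangle^2=1$. Then $g=g_1+bZ_e$, with $g_1\in\mathcal A_E$, $\|g_1\|_2\le1$ and $|b|\le1/\|\lambda\|$. By Proposition 3.1,

$$\begin{aligned}\mathbb E_\lambda[g\xi r]=\mathbb E_\lambda[g(\xi-a)r]&\le\sqrt{0.495}\,[r-\rho]_a+[\rho]_a+[r]_a/\|\lambda\|\\&\le\left(\sqrt{0.495}+7/\|\lambda\|\right)[r]_a .\end{aligned}$$

For $\|\lambda\|\ge L_0$, this gives $2N\le0.995[r]_a^2$, and (2.3) proves the claim.

(ii) For $\|\lambda\|\le L_0$, Lemmas 3.3 and 3.4 give $\mathrm{Hess}\,f\succeq-23e^{5L_0^2}A/\operatorname{tr}A$, or $\mathrm{Hess}\,f\succeq0$ if $A=0$. Elsewhere, use (i).

(iii) For a unit vector $u$, let $\varphi(s):=f(\lambda^*+su)$. Then

$$s\varphi'(s)-\varphi(s)+\varphi(0)=\int_0^sx\varphi''(x)\,dx .$$

We have $\varphi''\ge1/200$ on $[0,\infty)$, except possibly on an interval $[x_0,x_0+2L_0]$ with $x_0\ge2000L_0$, where $\varphi''\ge-2$. The integral is therefore positive for $0<s\le x_0$. For $s>x_0$, it is at least $x_0^2/400-4L_0(x_0+2L_0)>0$. Finally, by (2.1), the stationary points of $V$ are the pairs $(h(\lambda),\lambda)$ with $\nabla f(\lambda)=0$. □

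## 4 Global parameter search

### 4.1 An approximation scheme

We assign unit cost to a normal draw, an evaluation of $F$, and an elementary real operation. A symmetric eigendecomposition has cost polynomial in $d$.

**Theorem 4.1.** *Let $\epsilon\in(0,1)$ and $\Lambda\ge2$ be given, and suppose that $\mathbb E[F^8]\le1$ and $V^*\ge1/\Lambda$. There is a randomized algorithm of cost at most $e^{K/\epsilon^2}(d\Lambda)^K$ which accesses $F$ only through evaluations and, with probability at least $0.9$, returns $(\hat\theta,\hat\lambda)$ such that*

$$V(\hat\theta,\hat\lambda)\le(1+\epsilon)V^* .$$

Fix a minimizer $\lambda^*$ of $f$, and put $t^*:=\|\lambda^*\|^2$, $m^*:=m(\lambda^*)$ and $v:=V^*/m^*$. Since $m^*\le1$, we have $1/\Lambda\le v\le1$.

The algorithm runs gradient descent on $f+\psi$ for each $\psi$ in a short list. The list is built from symmetric matrices $\hat A$ and $\hat S$ such that

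$$A+\frac I{2d\Lambda}\preceq\hat A\preceq A+\frac I{d\Lambda},\qquad\left\|\hat S-\frac{S(0)}C\right\|_{HS}\le\Lambda^{-1/2}.\tag{4.1}$$

The second condition is required only if $C^2\ge1/\Lambda$.

Let $\Gamma:=\hat A/\operatorname{tr}\hat A$, with orthonormal eigenvectors $e_1,\dots,e_d$ in order of decreasing eigenvalue. Let $\hat z$ minimize $\|\hat S-zz^\top\|_{HS}$; it is a multiple of a top eigenvector of $\hat S$. For $\alpha\in(0,1)$ and $k:=\lceil\alpha^{-2}\rceil$, the list $\Psi_\alpha$ consists of the zero function and all functions

$$\psi(\lambda)=\frac s2\left\langle\lambda-y,(\alpha I+\Gamma/\alpha)(\lambda-y)\right\rangle,\qquad y=z+\frac\varrho{\sqrt k}\sum_{i\le k\wedge d}n_ie_i .$$

Here $z\in\{0,\hat z,-\hat z\}$, and the $n_i$ are integers with $\sum n_i^2\le k$. The numbers $s$ and $\varrho$ are integer powers of two in $[\Lambda^{-1/2},K_1]$, for a sufficiently large universal constant $K_1$. Since $\sum|n_i|\le k$, there are at most $2^k\binom{2k}k\le8^k$ integer vectors. Hence $|\Psi_\alpha|\le K8^k\log^2\Lambda$, whatever the dimension.

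**Proposition 4.2.** *Under the assumptions of Theorem 4.1 and (4.1), there is $\psi\in\Psi_\alpha$ such that $\psi(\lambda^*)\le K\alpha v$, the function $f_\psi:=f+\psi$ has exactly one stationary point, and*

$$\langle\nabla f_\psi(\lambda),\lambda-\lambda^*\rangle\ge f_\psi(\lambda)-f_\psi(\lambda^*)\quad\text{for all }\lambda.\tag{4.2}$$

*Proof.* If $\|\lambda^*\|\ge L_1$, take $\psi=0$ and apply Theorem 3.5 (iii). Assume from now on that $\|\lambda^*\|<L_1$.

*Step 1: curvature.* Let $s_0^2:=e^{3L_0^2}\operatorname{tr}\hat A/m^*$. For $\|\lambda\|\le L_0$, Lemmas 3.3 and 3.4 give

$$\partial_u^2f\ge-4s_0\sqrt{\langle u,\Gamma u\rangle}\ge-2s_0\left(\alpha+\langle u,\Gamma u\rangle/\alpha\right).$$

Choose a power of two $s\in[4s_0,8s_0]$. By Theorem 3.5 (i), $f_\psi$ is then strongly convex on $\mathbb R^d$ for every $y$. This gives (4.2) and the uniqueness of the stationary point.

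To bound $s$, note that

$$V(\theta,\lambda)=e^t\,\mathbb E_\lambda\left[(F-\langle\theta,X\rangle-C/w_\lambda)^2\right].$$

The function $1/w_\lambda=e^{\langle\lambda,Z\rangle-3t/2}$ lies at distance $e^{-t}\sqrt{e^t-1-t}\le t$ from $\mathcal A$. Hence $D(\lambda^*)\le\sqrt{V^*}+|C|t^*$. Lemma 3.4 at $\lambda^*$ and (4.1) now give

$$\Lambda^{-1/2}\le s\le K(\sqrt v+t^*)\le K.\tag{4.3}$$

*Step 2: location.* We claim that for some $z\in\{0,\pm\hat z\}$, the distance $\delta:=\|z-\lambda^*\|$ satisfies

$$\delta^2\max(\delta^2,t^*)\le Kv.\tag{4.4}$$

If $v>1/2$, take $z=0$. Otherwise $C^2\ge V^*\ge1/\Lambda$ and $V^*/C^2\le2v$.

Under $\mathbb Q_{\lambda^*}$, the covariance of the optimal estimator with $XX^\top$ is $S(0)-C\lambda^*\lambda^{*\top}$. For symmetric $B$, the variance of $\langle X,BX\rangle$ under this measure is $2\|B\|_{HS}^2+4\|B\lambda^*\|^2$. The Cauchy–Schwarz inequality therefore gives

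$$\|S(0)-C\lambda^*\lambda^{*\top}\|_{HS}^2\le(2+4t^*)V^* .$$

By (4.1) and the definition of $\hat z$, it follows that $\|\hat z\hat z^\top-\lambda^*\lambda^{*\top}\|_{HS}^2\le Kv$. Choose $z=\pm\hat z$ with $\langle z,\lambda^*\rangle\ge0$. Then (4.4) follows from

$$2\|zz^\top-\lambda^*\lambda^{*\top}\|_{HS}^2\ge\|z-\lambda^*\|^2\|z+\lambda^*\|^2\ge\delta^2\max(\delta^2,t^*).$$

*Step 3: rounding.* Let $\varrho$ be the least power of two not below $\max(\delta,\Lambda^{-1/2})$. By (4.4), $\delta^2\le K\sqrt v$ and $\delta^2t^*\le Kv$. With (4.3), this gives $\varrho\le K$ and $s\varrho^2\le Kv$.

Round the first $k\wedge d$ eigencoordinates of $\lambda^*-z$ toward zero, to multiples of $\varrho/\sqrt k$. This defines an admissible $y$ with $\|\lambda^*-y\|\le\varrho$. The eigenvalues of $\Gamma$ sum to one, and those beyond the $k$-th are at most $1/k$. Hence $\langle\lambda^*-y,\Gamma(\lambda^*-y)\rangle\le2\varrho^2/k$, and

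$$\psi(\lambda^*)\le\tfrac32\alpha s\varrho^2\le K\alpha v.\qquad\square$$

*Proof of Theorem 4.1.* We first bound $\lambda^*$. Let $R=F-\langle\theta,X\rangle$ for an arbitrary $\theta$, with norms taken under $\mathbb P$. Then $\|R\|_2^2\ge1/\Lambda$ and $\|\theta\|\le1+\|R\|_2$, so

$$\|R\|_4\le3+2\|R\|_2\le5\sqrt\Lambda\,\|R\|_2 .$$

Put $b:=2\sqrt{\log(50\Lambda)}$. For every unit vector $u$,

$$\mathbb E\left[R^2\,\mathbf 1(\langle u,X\rangle>b)\right]\le\|R\|_4^2\,e^{-b^2/4}\le\|R\|_2^2/2 .$$

Thus $m(\lambda)\ge e^{t/2-b\|\lambda\|}/(2\Lambda)$, which exceeds one when $\|\lambda\|\ge L:=3b$. Therefore $\|\lambda^*\|\le L$, and $e^{L^2}=(50\Lambda)^{36}$.

Next we consider estimation on the ball $\|\lambda\|\le L$. By (2.2), the quantities $m$, $\nabla m$ and $h$ are polynomials of degree at most two in

$$\mathbb E[w_\lambda F^2],\quad\mathbb E[w_\lambda F^2X],\quad\mathbb E[w_\lambda FX],\quad\mathbb E[w_\lambda FXX^\top],$$

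with explicit coefficients bounded by $(d\Lambda)^K$. By Hölder's inequality, the four integrands have second moments at most $(d\Lambda)^K$. Also $m\ge1/\Lambda$. Hence $\|\nabla f\|\le(d\Lambda)^K$ on the ball. By Chebyshev's inequality, sample means give $f$, $\nabla f$ and $h$ at any one point with error at most $\iota$ and failure probability at most $\iota$, at cost $(d\Lambda/\iota)^K$, for $\iota\in(0,1)$.

The same holds for $C$, $S(0)$ and $A$. For $A$, one represents the two factors $\mathcal S(X)$ in (3.4) by conditionally independent samples. Symmetrizing, and adding $3I/(4d\Lambda)$ to the estimate of $A$, gives (4.1). We use fresh samples for every estimate, and first suppose that all estimates are accurate.

Take $\alpha=\epsilon/K$, small enough that Proposition 4.2 gives $\psi(\lambda^*)\le\epsilon v/4$. For each member of $\Psi_\alpha$, run $J$ steps of gradient descent from the origin, using estimated gradients, step size $J^{-1/2}$, and projection onto the ball. All estimated gradients are bounded by some $G\le(d\Lambda/\epsilon)^K$. Telescoping $\|\lambda_j-\lambda^*\|^2$ gives

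$$\frac1J\sum_{j<J}\langle\nabla f_\psi(\lambda_j),\lambda_j-\lambda^*\rangle\le\frac{L^2+G^2}{2\sqrt J}+2L\iota\le\frac\epsilon{8\Lambda},$$

for a suitable $J\le(d\Lambda/\epsilon)^K$ and $\iota\le\epsilon/(32L\Lambda)$. By (4.2) and $\psi\ge0$, some iterate of some run has $f(\lambda_j)\le f(\lambda^*)+3\epsilon v/8$.

Estimate $f$ at every iterate of every run to within $\epsilon/(16\Lambda)$, and let $\hat\lambda$ have the smallest estimate. Then $f(\hat\lambda)\le f(\lambda^*)+\epsilon v/2$, and so $m(\hat\lambda)-m^*\le2\epsilon V^*/3$. Let $\hat\theta$ estimate $h(\hat\lambda)$ so accurately that the last term of (2.1) is at most $\epsilon/(3\Lambda)$. Then $V(\hat\theta,\hat\lambda)\le(1+\epsilon)V^*$.

The number of estimates is at most $e^{K/\epsilon^2}(d\Lambda)^K$. Choosing $1/\iota$ of the same form, with a larger $K$, makes all of them sufficiently accurate with probability at least $0.9$, within the stated cost. □

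### 4.2 Hardness of high accuracy

**Theorem 4.3.** *Given a cubic polynomial $F$ with rational coefficients, it is NP-hard to find $(\theta,\lambda)$ with $V(\theta,\lambda)\le(1+d^{-15})V^*$. This remains so when $\mathbb E[F^8]\le1$ and $V^*\ge1/(8d^6)$.*

*Proof.* Take a graph with $n$ vertices, $q\ge1$ edges and clique number $\omega$. Use $d=n+q$ coordinates, indexed by the vertices and edges, and assume that $d$ is large. Following [15], let

$$T(x):=\sum_{\text{edges }\{i,j\}}x_ix_jx_{ij}.$$

The Motzkin–Straus theorem [13] states that the maximum of $\sum_{\text{edges}}s_is_j$ over the simplex is $(1-1/\omega)/2$. Optimizing first over the edge coordinates therefore gives

$$\tau:=\max_{\|x\|=1}T(x)=\sqrt{\tfrac2{27}(1-1/\omega)}.$$

Let $d_l$ be the number of monomials of $T$ that contain $x_l$. Put $b_l:=(q+d_l)/2\le d$, $P(x):=\sum_lb_lx_l^2$, $\eta:=d^{-3}$, and

$$F:=1+\eta T(X)+\eta^2\sum_lb_l(X_l^2-1).$$

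Then $C=1$. The squared distance from the constant $1$ to $\mathcal L$ in $L^2(\mathbb P_\lambda)$ is $1/(1+t)$. Hence

$$m(\lambda)=e^tD(\lambda)^2+\frac{e^t}{1+t}\,c(\lambda)^2,\tag{4.5}$$

where $c(\lambda)$ is the value of $\Pi_{\mathcal A}F$ at $X=0$. Expanding $F(Z-\lambda)$ in Hermite polynomials gives

$$c=1+2\eta T(\lambda)-\eta^2P(\lambda),\qquad D^2=D_0^2+\eta^2\sum_ld_l\lambda_l^2,\qquad D_0^2:=\eta^2q+2\eta^4\sum_lb_l^2 .$$

We have $m(0)=1+o(1)$. For $1\le t\le d$, we have $c=1+o(1)$ uniformly, so the second term of (4.5) exceeds $1.3$. For $t>d$, the first term does. For $t\le1$, the terms $\pm2\eta^2P(\lambda)$ cancel, and

$$m(\lambda)-m(0)=\frac{e^t}{1+t}-1+4\eta T(\lambda)+O(\eta t^2+\eta^3t),$$

with a universal implied constant.

In this range $e^t/(1+t)-1\ge t^2/4$ and $|T(\lambda)|\le t^{3/2}$. So $m(\lambda)\le m(0)$ forces $t=O(\eta^2)$. For $t=O(\eta^2)$, the right side equals $t^2/2+4\eta T(\lambda)+O(\eta^5)$. Its main part has minimum $-216\tau^4\eta^4$, attained at $\|\lambda\|=6\tau\eta$. Therefore

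$$V^*=D_0^2-\tfrac{32}{27}(1-1/\omega)^2d^{-12}+O(d^{-15}).$$

Distinct clique numbers change the middle term by at least $d^{-14}$. A pair as in the statement has $\|\lambda\|\le1$ and, through (4.5), gives $V^*$ up to $O(d^{-15})$ in polynomial time. It thus determines $\omega$, whose computation is NP-hard. The integrand $F/2$ satisfies the two stated bounds. □

## 5 Adaptive Monte Carlo variance reduction

We now show that a recursion of the type proposed in [11] converges whenever the stationary point is unique. The two time scales may be separated in either order, or not at all.

Let $\mathcal H$ be $\mathcal L$ or $\mathcal A_E$, let $\phi$ be a vector of basis functions, and put $g_\beta:=\langle\beta,\phi\rangle$. Let $\psi\ge0$ be a polynomial of degree at most two such that $f_{\mathcal H}+\psi$ has exactly one stationary point $\lambda^\dagger$. Let $\beta^\dagger$ be the optimal coefficient at $\lambda^\dagger$. We have established this uniqueness in three cases:

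- (a) $\mathcal H=\mathcal A_E$ and $\psi=0$;
- (b) $\mathcal H=\mathcal L$, $\psi=0$ and $\|\lambda^*\|\ge L_1$;
- (c) $\mathcal H=\mathcal L$, with $\psi$ as in Proposition 4.2.

Take independent replications $X_1,X_2,\dots$ and positive deterministic steps with $\sum\min(\gamma_n,\delta_n)=\infty$ and $\sum(\gamma_n^2+\delta_n^2)<\infty$. Start at $x_0=0$. Given $x_n=(\beta_n,\lambda_n)$, put $R_n:=(F-g_{\beta_n})(X_{n+1})$ and propose $x'=(\beta',\lambda')$, where

$$\begin{aligned}\beta'&=\beta_n+2\delta_nw_{\lambda_n}(X_{n+1})R_n\,\phi(X_{n+1}),\\\lambda'&=\lambda_n-\gamma_nw_{\lambda_n}(X_{n+1})R_n^2\left(\lambda_n-X_{n+1}+\nabla\psi(\lambda_n)\right).\end{aligned}$$

As in Chen and Zhu [4], set $x_{n+1}=x'$ if $\|x'\|$ is at most one plus the number of earlier restarts. Otherwise, restart at $x_{n+1}=0$. The Monte Carlo summands are

$$Y_{n+1}:=g_{\beta_n}(0)+\left(w_{\lambda_n}(F-g_{\beta_n})\right)(X_{n+1}+\lambda_n).$$

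**Theorem 5.1.** *In this setting, almost surely there are finitely many restarts, $x_n\to(\beta^\dagger,\lambda^\dagger)$, and $\bar Y_n:=n^{-1}\sum_{j\le n}Y_j\to C$. Moreover,*

$$\sqrt n(\bar Y_n-C)\to\mathcal N(0,V^\dagger)\ \text{ in law},\qquad V^\dagger:=m_{\mathcal H}(\lambda^\dagger)-(C-g_{\beta^\dagger}(0))^2 .$$

*Proof.* Let $M(\beta,\lambda):=\mathbb E[w_\lambda(F-g_\beta)^2]$, and let $\Phi$ be $\log M+\psi$ minus its minimum. This function is smooth, is coercive by Theorem 3.2, and has the single stationary point $(\beta^\dagger,\lambda^\dagger)$. The proposed increment has conditional mean $-M(\delta_n\nabla_\beta\Phi,\gamma_n\nabla_\lambda\Phi)$. On compact sets, its conditional second moment is $O(\gamma_n^2+\delta_n^2)$.

For $b>0$, let $\chi$ be smooth and nondecreasing, equal to the identity on $[0,b]$, and constant beyond $b+1$. Then $\chi\circ\Phi$ has bounded Hessian. On $\{\Phi(x_n)\le b\}$, Taylor's formula gives

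$$\mathbb E[\chi(\Phi(x'))\mid\mathcal F_n]\le\Phi(x_n)-c\min(\gamma_n,\delta_n)\|\nabla\Phi(x_n)\|^2+c_b(\gamma_n^2+\delta_n^2),\tag{5.1}$$

where $c=\min M>0$ and $\mathcal F_n$ is the natural filtration.

Take $b=2\Phi(0)+2$. At every restart of sufficiently large index, the acceptance ball contains $\{\Phi\le b\}$, and the remaining error terms in (5.1) sum to at most one. By the supermartingale maximal inequality, a further restart then has conditional probability at most $1/2$. So the restarts are finite in number, and $(x_n)$ is bounded almost surely.

For integers $b$ and $n_0$, stop the process at the first restart or exit from $\{\Phi\le b\}$ after time $n_0$. Apply the Robbins–Siegmund theorem [16] to (5.1), and take the union over $b$ and $n_0$. Almost surely, $\Phi(x_n)$ converges and $\sum\min(\gamma_n,\delta_n)\|\nabla\Phi(x_n)\|^2<\infty$. A subsequence therefore tends to the stationary point. Hence $\Phi(x_n)\to0$, and the whole sequence converges.

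The variables $Y_n-C$ are martingale differences. Their conditional variances converge almost surely to $V^\dagger$, and their conditional fourth moments are almost surely bounded. The martingale strong law and central limit theorem [6, Theorem 2.18 and Corollary 3.1] complete the proof. □

In case (a), taking the intercept equal to $C$ shows that

$$V^\dagger\le\inf_{\theta\in E,\ \lambda}\mathbb E\left[w_\lambda(F-C-\langle\theta,X\rangle)^2\right].$$

The right side is the best asymptotic variance of self-normalized IS with these controls. In case (b), $V^\dagger=V^*$. In case (c), with $\alpha$ as in the proof of Theorem 4.1, $V^\dagger\le(1+\epsilon)V^*$.

## 6 Examples

In all three examples, $d=1$ and (2.3) is evaluated at $\lambda=0$, where $a=0$ by symmetry.

*Linear controls.* Let $F=\max(X,0)$, which satisfies the hypotheses of [11]. Then $h(0)=1/2$ and $r=|X|$, so

$$f''(0)=4-16/\pi<0 .$$

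Put–call parity gives $V(\theta,\lambda)=V(1-\theta,-\lambda)$. Hence $(1/2,0)$ is a saddle point, and there are at least two global minimizers. Neither $\min_\theta V$ nor $\min_\lambda V$ is convex, contrary to [11, Proposition 4.1 and Theorem 4.3].

*Affine controls.* For $F=1/(1+X^2)$ and $\mathcal H=\mathcal A$, the residual is $F-p_0(0)$. The ratio of the subtracted term in (2.3) to the first term is $4-2/p_0(0)\approx0.9497$. The bound $20/21\approx0.9524$ given by (3.3) is thus nearly attained.

*Quadratic controls.* For $F=X/(1+X^2)$ and $\mathcal H=\operatorname{span}(1,X,X^2)$, the residual is $F-(1-p_0(0))X$. The same ratio is $4-1/(1-p_0(0))\approx1.096$. So Theorem 3.2 does not extend to polynomials of degree two.

## 7 Concluding remarks

The combination of linear CV and Gaussian IS has a global optimum, which need not be unique. Its logarithmic second moment, with the controls optimized out, is convex up to a form of bounded trace, and is strongly convex once an intercept is included. Under the assumptions of Theorem 4.1, every fixed relative accuracy can be reached in polynomial time, while inverse polynomial accuracy is NP-hard.

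The constants in Theorem 3.2 are moderate, and case (a) of Section 5 adds only one scalar recursion to the original method. The constants in Theorems 3.5 and 4.1 are very large, so the global search is a complexity result and not yet a practical procedure. Realistic constants, the optimal dependence on $\epsilon$, and analogues for Esscher transforms of Lévy processes remain open.
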